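\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent\emph{Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

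\begin{document}

\title{Prior universality of invariant tests for high-dimensional\\ linear hypotheses: a sharp condition number threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study general linear hypotheses in a multivariate regression model with Gaussian errors, a fixed number of predictors, and a dimension $p$ proportional to the sample size. Li, Aue and Paul showed that the local power of spectral shrinkage tests depends on the prior distribution of the signal only through its covariance. We determine when the same is true of every rotation-invariant test. The priors are linear images of independent standardized variables with fourth moments at most $p^\eta$, $0<\eta<1$, on the usual local scale measured in the Mahalanobis metric. Uniformly over error covariance matrices with condition number at most $\kappa$, universality holds if and only if $\log\kappa=o(\sqrt{\log p})$ when $\eta>1/2$, and if and only if $\log\kappa=o\{p^{1/2-\eta}(\log p)^{3/2}\}$ when $\eta\le1/2$. No regularity of the spectrum is assumed. When $\log\kappa$ is of larger order than the threshold, we construct covariance matrices and priors for which a tuning-free scan over bands of sample eigenvalues has power tending to one, although its power against the Gaussian prior with the same covariance tends to zero.
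\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a $p\times N$ data matrix following the multivariate linear model
\begin{equation}
\label{eq:model}
\bY=BX+\Sigma_p^{1/2}\bZ,
\end{equation}
in which (i) the $p\times k$ coefficient matrix $B$ is unknown; (ii) the $k\times N$ design $X$ has rank $k$; (iii) the entries of $\bZ$ are independent and standardized; and (iv) the covariance matrix $\Sigma_p$ is unknown. Given a $k\times q$ matrix $C$ of rank $q$, the problem is to test
\[
H_0\colon BC=0\qquad\mbox{vs.}\qquad H_a\colon BC\ne0.
\]
Put $n=N-k$. We keep $k$ and $q$ fixed and let $p$ grow in proportion to $n$. Let
\[
Q_n=X^T(XX^T)^{-1}C[C^T(XX^T)^{-1}C]^{-1/2},
\]
and let the columns of $Q_n^\perp$ be an orthonormal basis of the kernel of $X$. The hypothesis and residual parts of the data are $\bY_1=\bY Q_n$ and $\bY_0=\bY Q_n^\perp$.

The classical tests invert $\widehat\Sigma_p=n^{-1}\bY_0\bY_0^T$, which is unstable or impossible in this regime. \citet{BS96} and \citet{CQ10} replaced the inverse by the identity, while \citet{CPPW11} and \citet{LAPPW20} used a ridge penalty. \citet{LAP18} unified these ideas through the eigenvalues of $n^{-1}\bY_1^Tf(\widehat\Sigma_p)\bY_1$, with an analytic shrinkage function $f$. They computed the power of the resulting tests against the probabilistic local alternatives
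\begin{equation}
\label{eq:prior}
BC=n^{-1/4}p^{-1/2}\,\calR\calV\calS^T .
\end{equation}
Here $\calR$ and $\calS$ are deterministic, of sizes $p\times p$ and $q\times m$. The entries of the $p\times m$ matrix $\calV$, called innovations, are independent and standardized, with fourth moments at most $p^\eta$ for some $\eta\in(0,1)$. Standard normal innovations give a dense signal. The law $G_\eta$, which has mass $p^{-\eta}/2$ at each of $\pm p^{\eta/2}$ and the remaining mass at zero, gives a signal that is sparse in the columns of $\calR$. These columns may, for instance, be multiples of the eigenvectors of $\Sigma_p$.

By Theorem 2.4 of \citet{LAP18}, the limiting power of their tests does not depend on the law of the innovations. We call this property \emph{prior universality}. It looks like a weakness of quadratic statistics. If $\Sigma_p$ is known, thresholding detects sufficiently sparse signals far below the reach of quadratic forms \citep{Ing97,DJ04,HJ10}. Gains of this kind persist when the precision matrix has enough structure to be estimated \citep{CLX14,CX14}. It is therefore natural to ask whether a better rotation-invariant test could use features of the prior beyond its covariance. For $\Sigma_p=I_p$ an invariant test sees the signal only through $(BC)^TBC$. For general $\Sigma_p$, however, the sample eigenvectors carry partial information on the population eigenvectors \citep{LP11}, and the answer is not evident.

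The closest optimality results that we know concern restricted classes of statistics. \citet{RL25} found the best shrinkage function for a Gaussian prior when $\lim p/n<1$ and the spectrum is regular. \citet{Wang27} obtained the maximin power of tests based on the residuals and one nonnegative quadratic form, for spiked covariances with $n=o(p)$. Power envelopes over all invariant tests are known for testing sphericity \citep{OMH13}. The effect of the prior on detectability has been studied in spiked models with white noise \citep{PWBM18}. None of these works compares the priors \eqref{eq:prior} over all invariant tests.

This paper makes that comparison for Gaussian errors, with the signal strength bounded in the Mahalanobis metric. The answer involves a bound $\kappa$ on the condition number of $\Sigma_p$ and the threshold
\begin{equation}
\label{eq:threshold}
\calL_p=\begin{cases}(\log p)^{1/2},&1/2<\eta<1,\\[2pt] p^{1/2-\eta}(\log p)^{3/2},&0<\eta\le1/2.\end{cases}
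\end{equation}
The contributions are the following. (a) If $\log\kappa=o(\calL_p)$, prior universality holds for every invariant test, even one designed with knowledge of the prior and of the population eigenvalues. No limiting spectral distribution is needed, and $\calR$ need not commute with $\Sigma_p$. (b) This condition is necessary for universality to hold uniformly over covariance matrices and priors. For $\kappa$ above a constant, the largest possible change in power is of order $\min\{1,\log\kappa/\calL_p\}$, up to a polynomially small error. (c) That order is attained by one explicit test, which has no tuning parameter and whose size tends to zero uniformly over $\Sigma_p$. (d) There are models satisfying the assumptions of \citet{LAP18} in which this test has power tending to one, while the test based on any fixed analytic $f$ with nondegenerate limit does not.

Section~\ref{sec:theory} states the universality theorem and its converse. Section~\ref{sec:scan} describes the test and the examples behind the converse, and Section~\ref{sec:discussion} lists some limitations. Proofs are in the Appendix.

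\section{Asymptotic theory}
\label{sec:theory}

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. Let $T_n=C^T(n^{-1}XX^T)^{-1}C$. Fix $a>0$ and $\eta\in(0,1)$. We work under the following conditions.
\begin{itemize}
\item[\textbf{C1}] (Gaussian errors) The entries of $\bZ$ are i.i.d.\ $\calN(0,1)$ and independent of $\calV$.
\item[\textbf{C2}] (Proportional growth) $k$, $q$ and $m$ are fixed, and $\gamma_n=p/n\to\gamma\in(0,\infty)$.
\item[\textbf{C3}] (Condition number) $\Sigma_p$ is positive definite and $\lambda_{\max}(\Sigma_p)/\lambda_{\min}(\Sigma_p)\le\kappa$, where $\kappa=\kappa_n$ may diverge.
\item[\textbf{C4}] (Innovations) The entries of $\calV$ are independent, with mean $0$, variance $1$ and fourth moments at most $p^\eta$.
\item[\textbf{C5}] (Local signal) $\gamma_n^{-1/2}\,\|\Sigma_p^{-1/2}\calR\|^2\,\|T_n^{-1/2}\calS\|^2\le a$.
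\end{itemize}
Suppose the eigenvalues of $\Sigma_p$ and $T_n$ stay away from zero. Then \textbf{C5} holds for some $a$ whenever $\calR$ and $\calS$ are bounded, as they are in \citet{LAP18}. If $\lambda_{\min}(\Sigma_p)\to0$, then \textbf{C5} is stronger than boundedness of $\calR$. It keeps the Gaussian alternative local; see Remark~\ref{rem:local}.

The symbol $\calK$ denotes a positive constant that may change from line to line and depends only on $a,\eta,\gamma,q,m$.

\subsection{Preliminaries on invariant tests}

An \emph{invariant test} is a measurable function $\varphi(\bY_1,\bY_0)\in[0,1]$ such that $\varphi(O\bY_1,O\bY_0)=\varphi(\bY_1,\bY_0)$ for every $p\times p$ orthogonal matrix $O$. The class contains the spectral shrinkage tests, with $f$ either fixed or selected from the sample eigenvalues, and their composite versions.

Let $\Upsilon(\varphi)$ be the power of $\varphi$ averaged over the prior \eqref{eq:prior}. Let $\Upsilon^{\rm G}(\varphi)$ be the same quantity when the innovations are replaced by standard normal variables and $\Sigma_p,\calR,\calS$ are left unchanged. Define the \emph{universality gap}
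\[
\calD_n(\kappa)=\sup\big|\Upsilon(\varphi)-\Upsilon^{\rm G}(\varphi)\big|,
\]
where the supremum is over all invariant tests and over all $\Sigma_p$, $\calR$, $\calS$ and innovation laws satisfying \textbf{C3}--\textbf{C5}. Thus $\calD_n(\kappa)$ is the largest total variation distance between the two laws of the maximal invariant.

\subsection{Power under probabilistic local alternatives}

The first theorem bounds what any invariant test can gain or lose from the shape of the prior.

\begin{theorem}
\label{thm:upper}
Suppose \textbf{C1} and \textbf{C2} hold and $\kappa\ge e$. Put $\beta=\min\{\eta,1-\eta\}$. For all large $n$,
\[
\calD_n(\kappa)\le\calK\Big(\frac{\log\kappa}{\calL_p}+p^{-\beta/16}\Big).
\]
\end{theorem}

The second shows that the leading term has the right order. Put $\kappa_0=\{128(2+\sqrt\gamma)^2\}^3$.

\begin{theorem}
\label{thm:lower}
Suppose \textbf{C1} and \textbf{C2} hold and $\kappa\ge\kappa_0$. For all large $n$,
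\[
\calD_n(\kappa)\ge\calK^{-1}\min\Big\{1,\frac{\log\kappa}{\calL_p}\Big\}.
\]
If $\log\kappa/\calL_p\to\infty$, then $\calD_n(\kappa)\to1$.
\end{theorem}

Since $\calD_n(\kappa)$ is nondecreasing in $\kappa$, the two theorems give the following.

\begin{corollary}
\label{cor:main}
Under \textbf{C1} and \textbf{C2}, $\calD_n(\kappa)\to0$ if and only if $\log\kappa=o(\calL_p)$. Moreover:
\begin{itemize}
\item[(1)] For fixed $\kappa$, universality holds for every $\eta\in(0,1)$. If $\kappa\ge\kappa_0$ and $\eta>1/2$, the gap is of exact order $(\log p)^{-1/2}$.
\item[(2)] For $\kappa=p^s$ with fixed $s>0$, the gap tends to $0$ if $\eta\le1/2$ and to $1$ if $\eta>1/2$.
\end{itemize}
\end{corollary}

\begin{remark}
\label{rem:local}
Under the Gaussian prior, the vectorization of $\Sigma_p^{-1/2}\bY_1$ is $\calN(0,I+\Omega)$ with $\|\Omega\|\le ap^{-1/2}$. The Kullback--Leibler divergence of the null law from this law is at most $|\Omega|^2/4\le qa^2/4$. Hence $\Upsilon^{\rm G}(\varphi)$ stays away from $1$ at any fixed level $\alpha<1$. When $\log\kappa=o(\calL_p)$, so does $\Upsilon(\varphi)$, for every invariant test and every innovation law in \textbf{C4}. By contrast, for $G_\eta$ with $\eta>1/2$ and $\calR=\Sigma_p^{1/2}$, the whitened signal can have entries of order $p^{\eta/2-1/4}$. These are detected with probability tending to one if $\Sigma_p$ is known.
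\end{remark}

\begin{remark}
Averaging an arbitrary test $\psi(\bY_1,\bY_0)$ over the orthogonal group yields an invariant test. Theorem~\ref{thm:upper} therefore applies to $\psi$ as well, once its power is averaged over the models $(O\Sigma_pO^T,O\calR)$ with $O$ Haar distributed.
\end{remark}

The following heuristic explains \eqref{eq:threshold}. The data cannot separate $r$ eigenvectors whose log-eigenvalues lie within about $\sqrt{r/n}$ of each other. So about $\sqrt{nr}\log\kappa$ directions, at most, can be located to within a group of size $r$. A whitened signal coordinate of squared size $\tau$ stands out among polynomially many groups only if $\tau\gtrsim\sqrt{r\log p}+\log p$. By \textbf{C4} and \textbf{C5}, a coordinate is that large with probability at most of order $\min\{p^{-1/2}\tau^{-1},p^{\eta-1}\tau^{-2}\}$. Maximizing the expected number of visible coordinates over $r$ and $\tau$ gives $\log\kappa/\calL_p$.

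\section{A scan over spectral bands}
\label{sec:scan}

\subsection{The test and its behavior under the null hypothesis}

Put $n_1=n+1$, and let $e_1$ denote a first coordinate vector.

\begin{algo}[Spectral scan]
\label{algo:scan}
Carry out Steps 1 and 2 for each column $y$ of $\bY_1$.
\begin{itemize}
\item[1.] Compute unit eigenvectors $v_1,v_2,\dots$ of $[y,\bY_0]^T[y,\bY_0]$ for its positive eigenvalues, in decreasing order.
\item[2.] For each set $\mathcal I$ of consecutive indices, of size $\ell$, check whether
\begin{equation}
\label{eq:scan}
n_1\sum_{i\in\mathcal I}\langle v_i,e_1\rangle^2>\ell+11\big(\sqrt{\ell\log n_1}+\log n_1\big).
\end{equation}
\item[3.] Reject $H_0$ if \eqref{eq:scan} holds at least once.
\end{itemize}
\end{algo}

The positive eigenvalues are almost surely simple, so this defines an invariant test $\varphi_{\rm scan}$. The left side of \eqref{eq:scan} is itself a spectral shrinkage statistic. It equals $y^Tf(\widetilde\Sigma)y$, where $\widetilde\Sigma=n_1^{-1}(yy^T+\bY_0\bY_0^T)$ and $f(x)$ is $1/x$ on a band and zero elsewhere. Using the total rather than the residual matrix gives an exact null law, an idea due to \citet{Lau96}.

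\begin{lemma}
\label{lem:size}
Suppose \textbf{C1} holds and $n_1\ge256\log n_1$. For every positive definite $\Sigma_p$, the null rejection probability of $\varphi_{\rm scan}$ is at most $2q/n_1^2$.
\end{lemma}

The scan can thus be added to any other test without changing its asymptotic level, in the manner of \citet{FLY15}.

\subsection{Power when part of the spectrum is thinly spread}

In the examples, most eigenvalues of $\Sigma_p$ equal $1$ or $1/\kappa$. The remaining $o(p)$ are spread on the logarithmic scale between $\kappa^{-2/3}$ and $\kappa^{-1/3}$.

\begin{theorem}
\label{thm:scan}
Suppose \textbf{C1} and \textbf{C2} hold, $\kappa\ge\kappa_0$ and $\log\kappa\le\calL_p\log p$. For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta,a,\gamma$, with the following property. For all large $n$, there are a diagonal $\Sigma_p$ and a prior with $\calR=\Sigma_p^{1/2}$, satisfying \textbf{C3}--\textbf{C5}, such that
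\[
\Upsilon(\varphi_{\rm scan})\ge(1-\delta)\Big\{1-\exp\Big(-c_\delta\frac{\log\kappa}{\calL_p}\Big)\Big\},
\qquad
\Upsilon^{\rm G}(\varphi_{\rm scan})\le\frac{\calK}{n}.
\]
Exactly $\lfloor p/(4+4\gamma)\rfloor$ eigenvalues of $\Sigma_p$ equal $1$, and the others lie in $[\kappa^{-1},\kappa^{-1/3}]$. If $\eta>1/2$, the innovations have law $G_\eta$.
\end{theorem}

Theorem~\ref{thm:lower} follows. By monotonicity we may replace $\log\kappa$ by $\min\{\log\kappa,\calL_p\log p\}$. Taking $\delta=1/2$ and using $\calL_p=o(n)$ gives its first assertion. Letting $n\to\infty$ and then $\delta\to0$ gives the second.

\begin{remark}
Take $q=1$, $\eta>1/2$ and $\kappa=p^2$. Suppose that $\sqrt n|\gamma_n-\gamma|\to0$ and that the design satisfies the conditions of \citet{LAP18}. The spectral distribution in Theorem~\ref{thm:scan} is within Wasserstein distance $O(p^{-2/3})$ of a fixed law with atoms at $0$ and $1$. The single nonzero entry of $\calS$ in the construction converges and can be absorbed into $\calR$. The model then meets the assumptions of that paper, with $\calR\calR^T\propto\Sigma_p$, one of its canonical priors. By its Theorem 2.4, every fixed analytic $f$ with positive limiting null variance gives a limiting power below one. Letting $\delta\to0$ slowly in Theorem~\ref{thm:scan} gives such models in which the power of the scan tends to one.
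\end{remark}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:upper} shows that, under \textbf{C1}--\textbf{C5} with $\log\kappa=o(\calL_p)$, invariant tests may be compared using Gaussian priors alone. Its proof relies on Gaussian errors, and we make no claim for other error laws. Theorem~\ref{thm:lower} concerns the least favorable spectrum for universality; it does not say that universality fails for every ill-conditioned matrix. The exact value of the gap when $\log\kappa\asymp\calL_p$ is not determined. The constants in \eqref{eq:scan} and in $\kappa_0$ were chosen to keep the proofs short and are conservative.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section*{Appendix: Proofs}

Throughout, $L=\log\kappa$ and $n$ is large.

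\subsection{Standard tools}

We use four published results.
\begin{itemize}
\item[\textbf{F1}] For an $r\times n$ standard Gaussian matrix with $r\le n$, the extreme singular values satisfy $\mP(s_{\max}>\sqrt n+\sqrt r+x)\le e^{-x^2/2}$ and $\mP(s_{\min}<\sqrt n-\sqrt r-x)\le e^{-x^2/2}$ for $x>0$ \citep[Theorem II.13]{DS01}.
\item[\textbf{F2}] For $x>0$, $\mP(\chi^2_\ell>\ell+2\sqrt{\ell x}+2x)\le e^{-x}$ and $\mP(\chi^2_\ell<\ell-2\sqrt{\ell x})\le e^{-x}$ \citep[Lemma 1]{LM00}.
\item[\textbf{F3}] In the Frobenius metric, $SO(r)$ has Ricci curvature $(r-2)/4$. If a probability measure on $SO(r)$ has density proportional to $e^{-V}$ and $\mathrm{Ric}+\mathrm{Hess}\,V\ge\rho>0$, then $\mE e^{\lambda(F-\mE F)}\le e^{\lambda^2/(2\rho)}$ for all real $\lambda$ and all $1$-Lipschitz $F$. This is the Bakry--\'Emery criterion followed by Herbst's argument \citep[Sections 2.3 and 4.4]{AGZ10}.
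\item[\textbf{F4}] For finitely many real $x_i$ and weights $w_i\ge0$, and for $y>0$, the set $\{\lambda\in\mathbb R\colon|\sum_iw_i/(\lambda-x_i)|>y\}$ has Lebesgue measure $2\sum_iw_i/y$ \citep{Boo57}.
\end{itemize}
We also need a bound of Bennett type. If the $\zeta_i$ are independent and centered, and $\lambda,t>0$, then
\begin{equation}
\label{eq:bennett}
\mE\Big[e^{\lambda\sum_i\zeta_i}\,\one\{\max\nolimits_i\zeta_i\le t\}\Big]\le\exp\Big(\tfrac12\lambda^2e^{\lambda t}\sum\nolimits_i\mE\zeta_i^2\Big).
\end{equation}
Indeed, $\min\{\zeta_i,t\}$ has nonpositive mean and second moment at most $\mE\zeta_i^2$, and $e^x\le1+x+x^2e^{\lambda t}/2$ for $x\le\lambda t$.

\subsection{Reduction to a Gaussian location mixture}
\label{app:reduction}

By invariance we may take $\Sigma_p=\mathrm{diag}(t_1,\dots,t_p)$. Then
\[
\bY_1=\Sigma_p^{1/2}(\theta+\bZ_1),\qquad \bY_0=\Sigma_p^{1/2}\bZ_0,\qquad
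\theta=n^{1/4}p^{-1/2}\Sigma_p^{-1/2}\calR\calV\calS^TT_n^{-1/2},
\]
where $\bZ_1,\bZ_0$ are standard Gaussian and $\theta,\bZ_1,\bZ_0$ are independent. In quadratic forms we identify a matrix with its vectorization. Let $\nu=(\nu_i)_{i\le mp}$ list the innovations. By \textbf{C5},
\begin{equation}
\label{eq:H}
\theta=H\nu,\qquad \|H\|^2\le ap^{-1/2},
\end{equation}
for a deterministic matrix $H$. For symmetric $A$ we have $\Var(\nu^TA\nu)=\sum_i(\mE\nu_i^4-1)A_{ii}^2+2\sum_{i\ne j}A_{ij}^2\le p^\eta|A|^2$. Hence
\begin{equation}
\label{eq:var}
\Var(\theta^TA\theta)\le a^2p^{\eta-1}|A|^2 .
\end{equation}

Put $\epsilon_0=10^{-4}/q$ and $\bar r=\lceil p^{1-\beta/2}\rceil$, so that $10\log p\le\bar r\le n$. Call a set of $r$ indices \emph{admissible} if $r\le\bar r$ and the range of $\log t_j$ over the set is at most $\epsilon_0\sqrt{r/n}$.

\begin{lemma}
\label{lem:partition}
If $L\ge1$, there is a partition of $\{1,\dots,p\}$ into admissible blocks $c$, of sizes $r_c$, with
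\[
\sum_{c\colon r_c<\bar r}\sqrt{r_c}\le\calK L\sqrt p .
\]
\end{lemma}

\begin{proof}
Repeatedly remove a largest admissible subset of the remaining indices. Singletons are admissible, so this produces a partition, and the block sizes are nonincreasing.

Let $I_c$ be the closed interval of length $|I_c|=\epsilon_0\sqrt{r_c/n}$ centered at the midrange of $\{\log t_j\colon j\in c\}$. Suppose $r_c<\bar r$. No index removed later has $\log t_j\in I_c$, since it could otherwise have been added to $c$. A later block $c'$ has range at most $|I_c|$, so it lies on one side of $I_c$. The two centers are therefore more than $|I_c|/2\ge(|I_c|+|I_{c'}|)/4$ apart.

It follows that the middle halves of the intervals $I_c$ with $r_c<\bar r$ are disjoint. They lie in an interval of length $L+1$, so the sum in the lemma is at most $2(L+1)\sqrt n/\epsilon_0$.
\end{proof}

Let $J$ be the union of the blocks of size less than $10\log p$. By the lemma,
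\begin{equation}
\label{eq:J}
\#J\le\calK L\sqrt{p\log p}.
\end{equation}
From now on $c$ ranges over the other blocks, and a subscript $c$ or $J$ selects rows.

For each $c$, let $t_c$ be the smallest $t_j$ in the block and put $D_c=\mathrm{diag}(t_j/t_c\colon j\in c)$. Splitting the noise into two independent parts, we may write
\[
t_c^{-1/2}\bY_{1,c}=2^{-1/2}(\mu_c+g_c)+(D_c-I/2)^{1/2}g_c',\qquad \mu_c=\sqrt2\,D_c^{1/2}\theta_c,
\]
with $g_c,g_c'$ standard Gaussian. Take independent Haar matrices $O_c\in O(r_c)$, independent of everything else, and define
\[
x_J=\theta_J+\bZ_{1,J},\qquad x_c=O_c\mu_c+O_cg_c .
\]
Let the \emph{side information} $\mathfrak S$ consist of $\bZ_{0,J}$ and of all the matrices
\[
E_{1,c}=O_c(D_c-I/2)^{1/2}g_c',\qquad E_{0,c}=O_cD_c^{1/2}\bZ_{0,c}.
\]
An invariant test is unchanged when each block of rows is rotated by $O_c$. It is therefore a function of $(x,\mathfrak S)$.

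Three random objects are independent: the innovations $\nu$, the pair $((O_c)_c,\mathfrak S)$, and the standard Gaussian noise $(\bZ_{1,J},(O_cg_c)_c)$. Given $\mathfrak S$, the $O_c$ are independent and $x$ is a Gaussian location mixture. The next lemma shows that $\mathfrak S$ leaves each $O_c$ well spread. Curvature was used in a similar way for weakly coupled matrix integrals by \citet{CGM09}.

\begin{lemma}
\label{lem:spread}
Given $\mathfrak S$, each $O_c$ has the same law as $-O_c$. With probability at least $1-3p^{-4}$, for all $c$ and all $r_c\times q$ matrices $u,v$,
\begin{equation}
\label{eq:spread}
\mE\big[e^{\langle O_cu,v\rangle}\mid\mathfrak S\big]\le\exp\big(8|u|^2|v|^2/r_c\big).
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscript $c$ and put $\Delta=\epsilon_0\sqrt{r/n}$. Define
\[
A_1=E_1E_1^T,\quad A_0=E_0E_0^T-nI,\quad M_1=(D-I/2)^{-1}-2I,\quad M_0=D^{-1}-I.
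\]
By Bayes' formula, the conditional density of $O$ with respect to Haar measure is proportional to $e^{-V}$, where
\[
V(O)=\tfrac12\tr(A_1OM_1O^T)+\tfrac12\tr(A_0OM_0O^T).
\]
The subtracted multiples of $I$ change $V$ only by a constant. Clearly $V(-O)=V(O)$.

Since $I\preceq D\preceq(1+2\Delta)I\preceq3I$, we have $\|M_1\|\le8\Delta$ and $\|M_0\|\le\Delta$. By \textbf{F1} with $x=\sqrt r$, outside an event of probability $3e^{-r/2}\le3p^{-5}$,
\[
\|A_1\|\le3(2\sqrt r+\sqrt q)^2\le27q\sqrt{nr},\qquad
\|A_0\|\le3\cdot8\sqrt{nr}+2n\Delta\le26\sqrt{nr}.
\]
Assume these bounds, which are conditions on $\mathfrak S$ alone. For skew-symmetric $K$, the second derivative of $\tr(Ae^{sK}Me^{-sK})$ at $s=0$ is $\tr([A,K][K,M])$. Its absolute value is at most $4\|A\|\|M\||K|^2$. Thus
\[
\|\mathrm{Hess}\,V\|\le2(216q+26)\Delta\sqrt{nr}\le484q\epsilon_0r\le r/16 .
\]
As $(r-2)/4\ge r/8$, \textbf{F3} applies with $\rho=r/16$ on each of the two components of $O(r)$.

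Because $M_0$ and $M_1$ are diagonal, $V$ is unchanged when $O$ is multiplied on the right by a diagonal sign matrix. The sign matrices of determinant one preserve each component and average to zero. So $O$ has conditional mean zero on each component. The function $O\mapsto\langle Ou,v\rangle$ is $|u||v|$-Lipschitz, which gives \eqref{eq:spread} on each component and hence for their mixture. A union bound over at most $p$ blocks completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We use a truncated second moment argument in the tradition of \citet{Ing97}, applied to the difference of two mixtures. Put $\Psi=L/\calL_p$. We may assume $\Psi\le1$. Fix a value of $\mathfrak S$ for which \eqref{eq:spread} holds; all expectations are conditional on it. The bounds below hold for every innovation law satisfying \textbf{C4}, including the Gaussian one.

Put $\xi_c=|\mu_c|^2/\sqrt{r_c}$ and $\xi=(\xi_c)_c$. The linear map $\theta\mapsto\mu=(\mu_c)_c$ has squared norm at most $6$. So \eqref{eq:H} and \eqref{eq:var} give
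\begin{equation}
\label{eq:xi}
\mE\xi_c\le\calK\sqrt{r_c/p},\qquad|\mE\xi|\le\calK,\qquad\Var(\xi_c)\le\calK p^{\eta-1},\qquad\mE\xi_c^2\le\calK p^{-\beta/2}.
\end{equation}

\emph{Truncation.} Write $\theta_J=\sum_i\nu_ih_i$, where the $h_i$ are the columns of the corresponding submatrix of $H$. Put $M=(\beta\log p/24)^{1/2}$. Let $\calA$ be the intersection of the following events, which depend on $\nu$ only:
\begin{align*}
\calA_1&=\{|\nu_i||h_i|\le M\mbox{ for all }i\},&
\calA_2&=\{|\langle h_i,\theta_J\rangle|\le6M|h_i|\mbox{ for all }i\},\\
\calA_3&=\{|\theta_J|^2\le p^{(1-\beta)/2}\},&
\calA_4&=\{|\xi|^2\le\beta\log p/64\}.
\end{align*}
We claim that
\begin{equation}
\label{eq:trunc}
1-\mP(\calA)\le\calK(\Psi+p^{-\beta/4}).
\end{equation}

By \eqref{eq:H}, $\sum_i|h_i|^2\le qap^{-1/2}\#J$ and $\sum_i|h_i|^4\le qa^2p^{-1}\#J$. Apply Markov's inequality with second and with fourth moments, and use \eqref{eq:J}. This gives
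\[
1-\mP(\calA_1)\le\calK L\sqrt{p\log p}\,\min\Big\{\frac{p^{-1/2}}{\log p},\frac{p^{\eta-1}}{(\log p)^2}\Big\}\le\calK\Psi .
\]

For a unit vector $u$, apply \eqref{eq:bennett} with $\zeta_i=\langle u,h_i\rangle\nu_i$, $t=M$ and $\lambda=\log p/(3M)$. Since $\sum_i\mE\zeta_i^2\le ap^{-1/2}$, the right side of \eqref{eq:bennett} is at most $2$. Thus $\mP(\calA_1,\langle u,\theta_J\rangle>6M)\le2p^{-2}$. Taking $u=\pm h_i/|h_i|$ for each nonzero $h_i$ yields $\mP(\calA_1\setminus\calA_2)\le4m/p$.

As $L\le\calL_p$, \eqref{eq:J} gives $\#J\le\calK p^{1-\beta}(\log p)^2$. Markov's inequality then shows that $1-\mP(\calA_3)\le\calK p^{-\beta/2}(\log p)^2$.

For $\calA_4$, split $\xi-\mE\xi$ into the part $\xi^{(1)}$ on blocks with $r_c=\bar r$ and the part $\xi^{(2)}$ on blocks with $10\log p\le r_c<\bar r$. There are at most $p^{\beta/2}$ blocks of the first kind. By Lemma~\ref{lem:partition}, there are at most $\calK L\sqrt{p/\log p}$ of the second kind. Hence \eqref{eq:xi} gives
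\[
\mE|\xi^{(1)}|^2\le\calK p^{-\beta/2},\qquad
\mE|\xi^{(2)}|^2\le\frac{\calK Lp^{\eta-1/2}}{\sqrt{\log p}},\qquad
\mE|\xi^{(2)}|\le2\sum_{r_c<\bar r}\mE\xi_c\le\calK L .
\]
Since $|\mE\xi|\le\calK$, failure of $\calA_4$ forces one of the two parts to have norm at least $\calK^{-1}\sqrt{\log p}$. Apply Markov's inequality, using the first moment of $|\xi^{(2)}|$ if $\eta>1/2$ and its second moment otherwise. We get $1-\mP(\calA_4)\le\calK(\Psi+p^{-\beta/2})$, and \eqref{eq:trunc} follows.

\emph{The second moment kernel.} Let $\Lambda_\nu$ be the density of $x$ given $\nu$ with respect to standard Gaussian measure. Let $\nu'$ be an independent innovation vector, possibly with a different law, and mark the quantities built from it by primes. In $L^2$ of the Gaussian measure,
\[
\langle\Lambda_\nu,\Lambda_{\nu'}\rangle=e^{U}\Gamma,\qquad U=\langle\theta_J,\theta_J'\rangle,\qquad
\Gamma=\prod_c\mE_Oe^{\omega_c},\qquad\omega_c=\langle O_c\mu_c,O_c'\mu_c'\rangle .
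\]
Here $\mE_O$ averages over independent draws $O_c,O_c'$ from the conditional law given $\mathfrak S$.

By Lemma~\ref{lem:spread}, $\omega_c$ is symmetric and $\mE_Oe^{\lambda\omega_c}\le e^{\lambda^2\sigma_c^2/2}$, where $\sigma_c^2=16\xi_c\xi_c'$. In particular $\mE_O\omega_c^2\le\sigma_c^2$, and
\begin{equation}
\label{eq:Gammabound}
1\le\Gamma\le e^{8\langle\xi,\xi'\rangle}\le p^{\beta/8}\qquad\mbox{on }\calA\cap\calA'.
\end{equation}

\emph{The coordinates in $J$.} Fix $\nu'$ in $\calA'$. Then $U=\sum_i\zeta_i$ with $\zeta_i=\langle h_i,\theta_J'\rangle\nu_i$, and
\[
\mE U^2=\sum\nolimits_i\mE\zeta_i^2\le ap^{-1/2}|\theta_J'|^2\le ap^{-\beta/2}.
\]
On $\calA_1$ we have $|\zeta_i|\le6M^2$. As $e^{12M^2}=p^{\beta/2}$, \eqref{eq:bennett} gives $\mE[e^{2U}\one_{\calA_1}]\le e^{2a}$. Combine $|e^U-1|\le|U|(1+e^U)$ with the Cauchy--Schwarz inequality and \eqref{eq:Gammabound}. The result is
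\begin{equation}
\label{eq:Jpart}
\mE\big[\one_{\calA\cap\calA'}\,|e^U-1|\,\Gamma\big]\le\calK p^{-\beta/4}p^{\beta/8}=\calK p^{-\beta/8}.
\end{equation}

\emph{The remaining blocks.} We first show that
\begin{equation}
\label{eq:taylor}
\big|\log\mE_Oe^{\omega_c}-\tfrac12\mE_O\omega_c^2\big|\le2\sigma_c^4 .
\end{equation}
Both terms lie in $[0,\sigma_c^2/2]$, which settles the cases $\sigma_c=0$ and $\sigma_c>1$. Otherwise put $s=\mE_O\cosh\omega_c-1\in[0,\sigma_c^2]$. Comparing power series,
\[
0\le s-\tfrac12\mE_O\omega_c^2\le\sigma_c^4\,\mE_O\cosh(\omega_c/\sigma_c)\le e^{1/2}\sigma_c^4 .
\]
Together with $-s^2/2\le\log(1+s)-s\le0$, this proves \eqref{eq:taylor}.

Let $\mathcal Q=\sum_c\mE_O\omega_c^2$. By \eqref{eq:taylor} and \eqref{eq:xi},
\begin{equation}
\label{eq:quartic}
\mE\big[\one_{\calA'}|\log\Gamma-\mathcal Q/2|\big]\le\calK\max_c\mE\xi_c^2\cdot\mE\big[\one_{\calA'}|\xi'|^2\big]\le\calK p^{-\beta/2}\log p .
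\end{equation}

We can write $\mathcal Q=\mu^TA(\mu')\mu=\mu'^TA(\mu)\mu'$. Here $A(\mu)$ is block diagonal, and its block $A_c(\mu)$ is the second moment matrix, under $\mE_O$, of the vectorization of $O_c^TO_c'\mu_c$. This block is nonnegative definite with trace $|\mu_c|^2$. By \eqref{eq:spread} its norm is at most $16|\mu_c|^2/r_c$. Hence $|A_c(\mu)|\le4\xi_c$.

The matrix $A(\mu)$ is quadratic in $\mu$. So $\bar A=\mE A(\mu)$ and $\bar{\mathcal Q}=\mE\mathcal Q$ \emph{do not depend on the innovation laws}. Moreover $|\bar A|\le4|\mE\xi|\le\calK$ and $0\le\bar{\mathcal Q}\le16|\mE\xi|^2\le\calK$.

Given $\nu'$, the variable $\mathcal Q$ has mean $\mu'^T\bar A\mu'$ and, by \eqref{eq:var}, variance at most $\calK p^{\eta-1}|\xi'|^2$. This conditional mean itself has variance at most $\calK p^{\eta-1}$. Therefore
\[
\mE\big[\one_{\calA'}|\mathcal Q-\bar{\mathcal Q}|\big]\le\calK p^{-\beta/2}\sqrt{\log p}.
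\]
Put $\bar\Gamma=e^{\bar{\mathcal Q}/2}\le\calK$. Use the last display, \eqref{eq:quartic}, \eqref{eq:Gammabound} and the inequality $|e^x-e^y|\le\max\{e^x,e^y\}|x-y|$. They show that $\mE[\one_{\calA\cap\calA'}|\Gamma-\bar\Gamma|]\le\calK p^{-3\beta/8}\log p$. Adding \eqref{eq:Jpart},
\begin{equation}
\label{eq:kernel}
\mE\big[\one_{\calA\cap\calA'}\,|\langle\Lambda_\nu,\Lambda_{\nu'}\rangle-\bar\Gamma|\big]\le\calK p^{-\beta/8}.
\end{equation}

\emph{Conclusion.} Index the given innovation law by $1$ and the Gaussian law by $2$. Put $\pi_i=\mP_i(\calA)$ and $\bar\Lambda_i=\mE_i[\one_\calA\Lambda_\nu]$. By \eqref{eq:kernel}, $|\langle\bar\Lambda_i,\bar\Lambda_j\rangle-\bar\Gamma\pi_i\pi_j|\le\calK p^{-\beta/8}$ for $i,j\in\{1,2\}$, with the same $\bar\Gamma$ in all cases. Thus
\[
\|\bar\Lambda_1-\bar\Lambda_2\|_{L^2}^2\le\bar\Gamma(\pi_1-\pi_2)^2+\calK p^{-\beta/8}.
\]
The total variation distance between the two conditional laws of $x$ is at most
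\[
(1-\pi_1)+(1-\pi_2)+\|\bar\Lambda_1-\bar\Lambda_2\|_{L^2}\le\calK(\Psi+p^{-\beta/16}),
\]
by \eqref{eq:trunc}. The law of $\mathfrak S$ is the same under both priors, and \eqref{eq:spread} fails with probability at most $3p^{-4}$. Integrating over $\mathfrak S$ proves the theorem. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:size}}

Under $H_0$, the law of $[y,\bY_0]$ is invariant under right multiplication by orthogonal matrices. For fixed $\mathcal I$, the left side of \eqref{eq:scan} therefore has the law of $n_1\sum_{i\le\ell}g_i^2/\sum_{i\le n_1}g_i^2$, with i.i.d.\ standard normal $g_i$. Put $x=4\log n_1\le n_1/64$. By \textbf{F2}, outside an event of probability $2n_1^{-4}$ this ratio is at most
\[
\frac{\ell+2\sqrt{\ell x}+2x}{1-2\sqrt{x/n_1}}\le\ell+\frac83\ell\sqrt{x/n_1}+\frac43\big(2\sqrt{\ell x}+2x\big)\le\ell+\frac{16}3\sqrt{\ell x}+\frac83x .
\]
This is below the threshold in \eqref{eq:scan}. There are at most $qn_1^2$ pairs $(y,\mathcal I)$. \hfill$\Box$

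\subsection{Localization for a thinly spread spectrum}
\label{app:local}

The scan and the whitened signal are unchanged if $\Sigma_p$ and $\calR\calR^T$ are multiplied by a common constant. We therefore work with eigenvalues in $[1,\kappa]$ and divide by $\kappa$ at the end.

Let $\kappa\ge\kappa_0$ and $1\le r=o(n)$, and assume that $d=\lfloor L\sqrt{n_1r}\rfloor=o(p)$. Choose the diagonal entries $t_j$ of $\Sigma_p$ as follows:
\begin{itemize}
\item $p_1=\lfloor p/(4+4\gamma)\rfloor$ entries equal $\kappa$;
\item $d$ entries, called \emph{thin}, are i.i.d., with $\log t_j$ uniform on $[L/3,2L/3]$;
\item the remaining entries equal $1$.
\end{itemize}
Let $W$ be an independent $p\times n_1$ standard Gaussian matrix with rows $w_j^T$, and put $G=W^T\Sigma_pW$.

\begin{lemma}
\label{lem:local}
Fix $b\ge1$ and a thin index $j$. With probability at least $1-K_1/b-o(1)$, where $K_1$ is an absolute constant, there is an interval in $(0,\infty)$ whose spectral projection $P$ for $G$ satisfies
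\[
\mathrm{rank}\,P\le2br,\qquad|Pw_j|^2\ge\frac{n_1}{32b^3}.
\]
The projection can be chosen as a measurable function of $(W,\Sigma_p)$.
\end{lemma}

\begin{proof}
In this proof $\lesssim$ and $\gtrsim$ hide absolute constants. Write $w=w_j$, $t=t_j$ and $G_-=G-tww^T$. Let $x_i$ be the eigenvalues of $G_-$, and let $g_i$ be the coordinates of $w$ in a corresponding eigenbasis. The $g_i$ are i.i.d.\ standard normal and independent of $G_-$. Put $c_\gamma=(2+\sqrt\gamma)^2$. Call $x_i$ \emph{low} if $x_i\le c_\gamma n_1$, \emph{high} if $x_i\ge\kappa n_1/5$, and \emph{middle} otherwise.

By \textbf{F1} and Weyl's inequalities, with probability tending to one at least $p_1$ eigenvalues are high and at most $p_1+d$ are not low. In that case at most $d$ are middle and at least $2n_1/3$ are low. With probability tending to one we also have $g_i\ne0$ for all $i$, and
\[
|w|^2\le2n_1,\qquad\sum_{\rm low}g_i^2\ge n_1/2,\qquad\sum_{\rm middle}g_i^2\le2d .
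\]
Condition on a pair $(G_-,w)$ with all these properties. Only $t$ remains random.

\emph{The spectral measure.} Let $\sigma_t$ put mass $t\langle v,w\rangle^2/\lambda$ at $\lambda$ for each eigenpair $(\lambda,v)$ of $G$ with $\lambda>0$, the $v$ being orthonormal. It is the restriction to $(0,\infty)$ of the spectral measure $\tilde\sigma_t$ of $\Sigma_p^{1/2}WW^T\Sigma_p^{1/2}$ at the $j$th coordinate vector.

The probability measure $\tilde\sigma_t$ has mean $t|w|^2\le2tn_1$, so its mass above $8tn_1$ is at most $1/4$. For $\lambda_0=tn_1/32\ge c_\gamma n_1$, the Schur complement formula gives
\[
\int\frac{\lambda_0}{\lambda+\lambda_0}\,\tilde\sigma_t(d\lambda)=\frac1{1+t\,w^T(G_-+\lambda_0I)^{-1}w}\le\frac1{1+tn_1/(4\lambda_0)}=\frac19 .
\]
Its mass on $[0,\lambda_0]$ is thus at most $2/9$. Hence
\begin{equation}
\label{eq:mass}
\sigma_t(R_t)\ge1/2,\qquad R_t=[tn_1/32,\,8tn_1].
\end{equation}

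Put $F(\lambda)=\sum_ig_i^2/(\lambda-x_i)$. Since no $g_i$ vanishes, an eigenvector of $G$ whose eigenvalue is one of the $x_i$ is orthogonal to $w$. The atoms of $\sigma_t$ are therefore the positive roots of $F(\lambda)=1/t$. The eigenvector at such a root is proportional to $(\lambda I-G_-)^{-1}w$, so the mass of the atom is $F(\lambda)/\{\lambda|F'(\lambda)|\}$. Substituting $t=1/F(\lambda)$ on each branch gives, for Borel sets $E\subset(0,\infty)$,
\begin{equation}
\label{eq:average}
\int_0^\infty\sigma_t(E)\,\frac{dt}t\le\int_E\frac{d\lambda}\lambda .
\end{equation}
This is a form of spectral averaging \citep{SW86}. We call the right side the logarithmic measure of $E$.

\emph{Light windows.} Put $\Delta=\sqrt{r/n_1}$, which tends to zero. For $l\in\mathbb Z$ let $s_l=e^{l\Delta}$ and $I_l=[s_l,s_{l+1})$. We consider only those windows $I_l$ that meet $[\kappa^{1/3}n_1/32,\,8\kappa^{2/3}n_1]$, an interval containing every $R_t$. Since $\kappa\ge\kappa_0$, there are at most $L/\Delta$ such windows, and every low or high eigenvalue is at distance at least $s_l/2$ from $I_l$.

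For middle $x_i$ define $l_i$ by $x_i\in I_{l_i}$. Put
\[
\Omega_l=\sum_{\rm middle}\frac{1+g_i^2}{(1+|l-l_i|)^2},
\]
so that $\sum_l\Omega_l\le9d\le9Lr/\Delta$. Call $I_l$ \emph{light} if $\Omega_l\le br$. The windows that are not light have total logarithmic measure at most $9L/b$.

On a light window write $F=F_1+F_2$, where $F_1$ collects the middle terms with $|l_i-l|\le1$. Their weights $g_i^2$ add up to at most $4br$. Let
\[
I_l^\circ=\{\lambda\in I_l\colon|F_1(\lambda)|\le b^2\Delta n_1/s_l\}.
\]
By \textbf{F4} and $r=n_1\Delta^2$, the set $I_l\setminus I_l^\circ$ has logarithmic measure at most $8\Delta/b$. Summed over the light windows, this is at most $8L/b$.

A middle $x_i$ that appears in $F_2$ is at distance $\gtrsim s_l\min\{1,(1+|l-l_i|)\Delta\}$ from $I_l$. So on $I_l$,
\[
|F_2'|\lesssim s_l^{-2}\big(|w|^2+\Omega_l/\Delta^2\big)\lesssim bn_1/s_l^2 .
\]
The length of $I_l$ is at most $2\Delta s_l$. It follows that
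\begin{equation}
\label{eq:image}
F(I_l^\circ)\ \mbox{lies in an interval of length}\ \lesssim b^2\Delta n_1/s_l .
\end{equation}

\emph{Bad values of $t$.} Let $\mathfrak B$ be the set of $t\in[\kappa^{1/3},\kappa^{2/3}]$ such that $\sigma_t(I_l\cap R_t)<b^{-3}$ for every light window. By \eqref{eq:mass} and \eqref{eq:average},
\[
\frac12\int_{\mathfrak B}\frac{dt}t\le\frac{17L}b+\sum_{\rm light}\int_{\mathfrak B}\sigma_t(I_l^\circ\cap R_t)\,\frac{dt}t .
\]
The mass in each summand is less than $b^{-3}$. It vanishes unless $1/t\in F(I_l^\circ)$ and $t\le64s_l/n_1$. Since $dt/t=t\,|d(1/t)|$, \eqref{eq:image} shows that these $t$ have logarithmic measure $\lesssim b^2\Delta$. The sum is therefore $\lesssim L/b$, and $\mP(t\in\mathfrak B)\lesssim1/b$.

If $t\notin\mathfrak B$, take the first light window with $\sigma_t(I_l\cap R_t)\ge b^{-3}$. Let $P$ be the spectral projection of $G$ for $I_l\cap R_t$. Then
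\[
|Pw|^2=\int_{I_l\cap R_t}\frac\lambda t\,\sigma_t(d\lambda)\ge\frac{n_1}{32b^3}.
\]
The matrix $G_-$ has at most $\Omega_l\le br$ eigenvalues in $I_l$. By interlacing, $\mathrm{rank}\,P\le br+1\le2br$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scan}}

\emph{The prior.} Take $\calR=\Sigma_p^{1/2}$. Let the first column of $\calS$ be $a^{1/2}\gamma_n^{1/4}T_n^{1/2}e_1$, and let its other columns vanish. Then \textbf{C5} holds with equality, and only the first column $y$ of $\bY_1$ carries signal. We now write $\theta\in\mathbb R^p$ for the whitened mean of $y$. Its entries are $\theta_j=\epsilon\nu_j$, where $\epsilon^2=ap^{-1/2}$.

Let $b\ge1$ be a constant chosen below, and put $b_1=1000b^4$. Define
\[
(\tau,\pi)=\begin{cases}
\big(ap^{\eta-1/2},\ p^{-\eta}\big),&\eta>1/2,\\[2pt]
\big(b_1\log p,\ \ p^\eta\epsilon^4/\{2(b_1\log p)^2\}\big),&\eta\le1/2 .
\end{cases}
\]
The innovations are i.i.d.\ and symmetric. With probability $\pi$ they have modulus $\sqrt\tau/\epsilon$; we call this a \emph{hit}. Otherwise they have the constant modulus that makes the variance equal to one. For $\eta>1/2$ this law is $G_\eta$. For $\eta\le1/2$ the hits contribute $o(1)$ to the variance and $p^\eta/2$ to the fourth moment, and the other modulus tends to one. So \textbf{C4} holds in both cases.

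Use the random spectrum of Section~\ref{app:local}, independent of $\theta$, with
\[
r=\frac{\tau^2}{b_1^2\log p}.
\]
In both cases $b_1\log p\le\tau=o(\sqrt p)$, so $\log p\le r=o(n)$. The assumption $L\le\calL_p\log p$ gives $d=O\{p^{1-\beta}(\log p)^3\}=o(p)$. Direct substitution shows that $d\pi\ge c_\delta L/\calL_p$, with $c_\delta>0$ depending only on $a,b,\gamma$. Hence
\begin{equation}
\label{eq:hit}
\mP(\mbox{some thin index is a hit})\ge1-\exp(-c_\delta L/\calL_p).
\end{equation}

Let $\calH_j$ be the event that $j$ is the first thin hit. We show that, given $\calH_j$, the scan rejects with probability at least $1-\delta$. All estimates are uniform in $j$. Given $\calH_j$, the $\theta_i$ with $i\ne j$ are independent and symmetric, with variances at most $\epsilon^2$ and fourth moments at most $p^\eta\epsilon^4$. By Chebyshev's inequality, with conditional probability tending to one,
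\begin{equation}
\label{eq:norm}
\tau\le|\theta|^2\le2a\sqrt p .
\end{equation}

\emph{Change of measure.} Let $O$ be an independent Haar matrix in $O(n_1)$. Put
\[
W=\Sigma_p^{-1/2}[y,\bY_0]\,O,\qquad u=O^Te_1,\qquad z=W^T\theta .
\]
The statistics in \eqref{eq:scan} are the numbers $n_1|Pu|^2$, where $P$ ranges over the spectral projections of $W^T\Sigma_pW$ for intervals in $(0,\infty)$.

Given $(\theta,\Sigma_p)$, the pair $(W,u)$ has density $\exp(\langle z,u\rangle-|\theta|^2/2)$ with respect to the product of the standard Gaussian law and the uniform law on the sphere. The marginal density of $W$ therefore has second moment
\[
\mE\exp\big(|\theta|^2\langle u,u'\rangle\big)\le\exp\{|\theta|^4/(2n_1)\},
\]
where $u,u'$ are independent and uniform. Let $\mP^0$ be the law under which $W$ is standard Gaussian and independent of $(\theta,\Sigma_p)$. By the Cauchy--Schwarz inequality and \eqref{eq:norm}, every event $\mathcal F$ determined by $(\theta,\Sigma_p,W)$ satisfies
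\begin{equation}
\label{eq:transfer}
\mP(\mathcal F\mid\calH_j)\le e^{a^2\gamma_n}\,\mP^0(\mathcal F\mid\calH_j)^{1/2}+o(1).
\end{equation}

Under $\mP^0(\cdot\mid\calH_j)$, let $P$ be the projection of Lemma~\ref{lem:local}, and let $\ell$ be its rank. We have $Pz=\theta_jPw_j+P\sum_{i\ne j}\theta_iw_i$. Given $(W,\Sigma_p)$, the second term has mean square at most
\[
\epsilon^2|WP|^2\le2br\epsilon^2\|W\|^2=O_P(n_1r/\sqrt p)=o_P(n_1\tau).
\]
Lemma~\ref{lem:local} and \eqref{eq:transfer} now show that, under the true law given $\calH_j$,
\begin{equation}
\label{eq:good}
\ell\le2br\qquad\mbox{and}\qquad\zeta^2:=\frac{|Pz|^2}{n_1}\ge\frac{\tau}{33b^3}
\end{equation}
with probability at least $1-e^{a^2\gamma}(K_1/b)^{1/2}-o(1)$. Choose $b$ so that $e^{a^2\gamma}(K_1/b)^{1/2}\le\delta/2$.

\emph{Expansion of the statistic.} Put $\hat z=z/|z|$ and $\phi=\langle u,\hat z\rangle$. We have $z=|\theta|\,O^T(|\theta|e_1+g_0)$ for a standard Gaussian vector $g_0$. So, by \eqref{eq:norm},
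\[
|z|=|\theta|\sqrt{n_1}\{1+o_P(1)\},\qquad\sqrt{n_1}\,\phi=|\theta|\{1+o_P(1)\}.
\]
Given $(\theta,\Sigma_p,W)$, the law of $u$ is invariant under rotations fixing $z$. We may thus write
\[
u=\phi\hat z+\sqrt{1-\phi^2}\,\frac{g-\langle g,\hat z\rangle\hat z}{|g-\langle g,\hat z\rangle\hat z|},
\]
with $g$ standard Gaussian and independent of $(\theta,\Sigma_p,W,\phi)$. Since $\phi^2=O_P(n^{-1/2})$, this reads
\[
\sqrt{n_1}\,u=\rho_1g+\rho_2\hat z,\qquad\rho_1=1+O_P(n^{-1/2}),\qquad\rho_2=|\theta|\{1+o_P(1)\}.
\]
The pair $(P,\hat z)$ is independent of $g$, and $\rho_2|P\hat z|=\zeta\{1+o_P(1)\}$. Hence
\begin{align*}
n_1|Pu|^2&=\rho_1^2|Pg|^2+2\rho_1\rho_2\langle g,P\hat z\rangle+\rho_2^2|P\hat z|^2\\
&=\ell+O_P(\sqrt\ell)+O_P(\zeta)+\zeta^2\{1+o_P(1)\}.
\end{align*}
On the event \eqref{eq:good} we have $\zeta\to\infty$ and $\sqrt\ell=o(\tau)$. So $n_1|Pu|^2-\ell\ge\{1-o_P(1)\}\tau/(33b^3)$. On the other hand, $\sqrt{r\log p}=\tau/b_1$ and $\log p\le\tau/b_1$, which gives
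\[
11\big(\sqrt{\ell\log n_1}+\log n_1\big)\le\frac{27\sqrt b\,\tau}{b_1}\le\frac{\tau}{37b^3}.
\]
Thus \eqref{eq:scan} holds with conditional probability at least $1-\delta$ for large $n$.

Sum over the disjoint events $\calH_j$ and use \eqref{eq:hit}. This gives the stated lower bound for the power averaged over the thin eigenvalues. Some realization of these eigenvalues therefore attains the bound. Dividing it by $\kappa$ gives $\Sigma_p$.

\emph{Gaussian innovations.} In this case $y\sim\calN(0,(1+\epsilon^2)\Sigma_p)$, and the other columns are independent of $y$ and have their null law. The likelihood ratio with respect to the null has second moment $(1-\epsilon^4)^{-p/2}\le e^{a^2}$. Lemma~\ref{lem:size} and the Cauchy--Schwarz inequality give $\Upsilon^{\rm G}(\varphi_{\rm scan})\le e^{a^2/2}\sqrt{2q}/n_1$. \hfill$\Box$

\end{document}
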